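# Best-arm identification with vector losses: How closely can the characteristic time be approached?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a bandit with $K$ arms and $d$ losses, Shang, Shao and Qian (2020) seek the arm whose largest relative loss is smallest. They show that $T^\star\log(1/\delta)$ samples are necessary and sufficient as the risk $\delta$ tends to zero. We determine the term that this limit hides. Write $L=\log(1/\delta)$. For Gaussian losses, $K\ge4$ and $d\ge2$, the best guarantee valid for all models is

$$T^\star\Big(L+\widetilde\Theta\big(K+\sqrt{KL}+\min\{Kd,\;K^{1/3}L^{2/3}\}\big)\Big).$$

We prove the lower bound and give matching algorithms. For large $d$, we find the remainder up to universal constants: it is $K\log d+(K\log d)^{1/3}L^{2/3}$.

## 1 Introduction

A decision is often judged by several losses, for instance one for each group that it affects. Shang et al. (2020) model this as a bandit whose arms return loss vectors. In each dimension, an arm is compared with the best arm for that dimension, and the goal is to find the arm whose worst comparison is the most favourable. As $\delta\to0$, the optimal number of samples is asymptotic to $T^\star L$, where $T^\star$ is the characteristic time of the model. We ask how close to $T^\star L$ an algorithm can come at a given risk.

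Table 1 shows the obstacle. Arm $a$ has worst relative loss $1/4$. To show that $b$ is worse, the learner needs a *witness*: a third arm that beats $b$ by more than $1/4$ in some loss. The characteristic time is the cost for a learner who already knows the most convincing witness.

*Table 1: A family of instances. The numbers $\theta_j^{(i)}\in[-1,1]$ are called levels.*

| arms | loss $0$ | loss $i\in\{1,\dots,D\}$ |
|---|---|---|
| $a$ | $1/2$ | $5/8$ |
| $b$ | $1/4$ | $3/4$ |
| witness $j$ | $3/4$ | $1/2-\epsilon\theta_j^{(i)}$ |

Suppose that one witness exceeds all other levels by $\eta$, in about $\eta^{-2}$ dimensions. It is cheap to use, because these dimensions can be averaged. It can nevertheless be hard to recognise. In units of $T^\star$, the learner either spends about $K/\eta^2$ to find it or loses $\eta L$ by doing without it. Optimising over $\eta\gtrsim d^{-1/2}$ suggests a cost of $\min\{Kd,K^{1/3}L^{2/3}\}$. We prove that this is correct, and obtain the four regimes of Table 2.

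*Table 2: The optimal worst-case value of $\mathbb E[\tau]/T^\star-L$, up to logarithms.*

| confidence | $L\le K$ | $K\le L\le Kd^{3/2}$ | $Kd^{3/2}\le L\le Kd^2$ | $L\ge Kd^2$ |
|---|---|---|---|---|
| remainder | $K$ | $K^{1/3}L^{2/3}$ | $Kd$ | $\sqrt{KL}$ |

**Related work.** The characteristic time and Track-and-Stop are due to Garivier and Kaufmann (2016). Degenne et al. (2019) give finite-confidence bounds whose correction is $\widetilde O(\sqrt L)$ with problem-dependent constants, and Appendix A of Shang et al. (2020) adapts this approach to vector losses. Poiani et al. (2025) analyse Track-and-Stop itself and obtain the exponent $3/4$. These are upper bounds, and they do not identify the dependence on $K$ and $d$. Other work on identification with vector feedback targets the Pareto front (Crépon et al., 2024) or the best arm of each objective (Chen et al., 2025).

Simchowitz et al. (2017) show that asymptotic bounds can mislead at moderate confidence. For ordinary best-arm identification, $\mathbb E[\tau]/T^\star$ is $O(L)$ plus logarithmic terms (Chen et al., 2017b; Aronow et al., 2026). The closest lower bound to ours is that of Chen et al. (2017a), who construct a scalar problem requiring $\Omega(T^\star(L+K))$ samples. That bound does not track the constant in front of $L$, so it concerns only our first regime.

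Our lower bound borrows the hidden-arm argument of Auer et al. (2002), the sparse mixtures of Ingster (1997), and moment matching (Lepski et al., 1999), which Blanchard et al. (2018) applied to testing an orthant. Our algorithms refine the explore-and-verify scheme (Karnin, 2016; Chen et al., 2017a) and Optimistic Track-and-Stop (Degenne et al., 2019).

**Contributions.**

- We prove that every $\delta$-correct algorithm pays the remainder of Table 2, up to logarithms, on top of the exact leading term.
- We give algorithms that match it without knowing $T^\star$. For large $d$, the match is up to constants.
- We show that the alternative set is a union of at most $K^2d$ polytopes, in each of which a violation can be repaired by changing two entries. This is why the cost of the dimension saturates. It also replaces the $\Theta(dK^{d+1})$ enumeration of Shang et al. by polynomially many convex programs.

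**Outline.** Section 2 sets up the problem. Section 3 proves the lower bound. Section 4 gives the upper bounds, one of which is proved in Appendix A.

## 2 Problem formulation

Let $K,d\ge2$ and $\mathcal B=[0,1]^{d\times K}$. Under the mean matrix $\ell\in\mathcal B$, each pull of arm $k$ returns an independent sample from $\mathcal N(\ell_k,I_d)$. Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$.

### 2.1 Some notations

The letters $c,C$ denote positive universal constants, which may change from line to line. The probability simplex is $\Sigma_K$. For $\omega\in\mathbb R_+^K$, put $\langle x,y\rangle_\omega=\sum_k\omega_k\langle x_k,y_k\rangle$, with seminorm $\|\cdot\|_\omega$ and distance $\mathrm{dist}_\omega$. The largest absolute entry of $x$ is $\|x\|_\infty$. If $\lambda$ is a closest point to $\mu$ in a convex set $\mathcal C$, then

$$\langle\mu-\lambda,\lambda'-\lambda\rangle_\omega\le0\qquad\text{for all }\lambda'\in\mathcal C.\tag{1}$$

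The $\ell^\infty$-norm of the relative loss of arm $k$ is

$$r_k(\ell)=\max_{i,k'}\big(\ell_k^{(i)}-\ell_{k'}^{(i)}\big).$$

A *model* is a matrix $\ell\in\mathcal B$ for which $k\mapsto r_k(\ell)$ has a unique minimiser $i^\star(\ell)$.

### 2.2 Best-arm identification

An algorithm, possibly randomised, stops at a time $\tau$ and returns an arm $\hat\imath$. It is *$\delta$-correct* if, on every model, $\tau<\infty$ almost surely and $\mathbb P_\ell(\hat\imath\ne i^\star(\ell))\le\delta$. We write $N(t)$ for the vector of pull counts at time $t$.

**Characteristic time.** Define

$$\mathrm{Alt}(a)=\{\lambda\in\mathcal B: r_b(\lambda)\le r_a(\lambda)\text{ for some }b\ne a\},$$

$$\rho(\mu)=\max_{a\in[K],\,\omega\in\Sigma_K}\mathrm{dist}_\omega(\mu,\mathrm{Alt}(a)),\qquad T^\star(\ell)=2/\rho(\ell)^2.$$

The set $\mathrm{Alt}(a)$ is the closure of the models whose best arm is not $a$. Indeed, if $b\neq a$ minimises $r_k(\lambda)$, then replacing $\lambda_b$ by $(1-z)\lambda_b$ and every other $\lambda_k$ by $(1-z)\lambda_k+z\mathbf 1$ makes $b$ the unique minimiser, for any $z\in(0,1)$. Hence $T^\star$ is the max–min quantity from which Shang et al. (2020, Section 3) start.

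**Definition 1 (remainder).** The remainder of an algorithm on a model is $\mathrm{Rem}(\ell)=\mathbb E_\ell[\tau]/T^\star(\ell)-L$. The optimal worst-case remainder is

$$\mathcal R(K,d,\delta,H)=\inf_{\delta\text{-correct algorithms}}\ \sup_{\ell:\,T^\star(\ell)\le H}\mathrm{Rem}(\ell).$$

## 3 Worst-case lower bound

**Theorem 2.** *There are universal constants $c,C_0>0$ with the following property. Let $K\ge4$ and $H\ge C_0KL$. For every $\delta$-correct algorithm, some model with $H\le T^\star\le4H$ satisfies $\mathrm{Rem}\ge cX-1$, where*

$$X=K\log d+\sqrt{KL}+\frac{\min\{Kd,\,K^{1/3}L^{2/3}\}}{\log^4L}.$$

*If $d\ge C_0L^2$, the same holds with $X=K\log d+(K\log d)^{1/3}L^{2/3}$.*

We fix a $\delta$-correct algorithm for the rest of the section, and take $C_0$ sufficiently large.

### 3.1 Change of measure

We use Lemma 1 of Kaufmann et al. (2016). For models $\ell,\lambda$, an almost surely finite stopping time $\sigma$, and an event $E$ determined by time $\sigma$, it states that

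$$\mathbb E_\ell\big[\tfrac12\|\ell-\lambda\|_{N(\sigma)}^2\big]\ge\mathrm{kl}\big(\mathbb P_\ell(E),\mathbb P_\lambda(E)\big),\tag{2}$$

where $\mathrm{kl}$ is the binary relative entropy. We also need to know that an algorithm cannot make up for long runs by stopping early on others.

**Lemma 3.** *Let $\ell$ have best arm $a$, let $\lambda\in\mathrm{Alt}(a)$, and put $I_\lambda=\frac12\|\ell-\lambda\|^2_{N(\tau)}$. Then $\mathbb E_\ell(L-I_\lambda)_+\le2\sqrt L$. If $\mathbb E_\ell\tau<\infty$, then also $\mathbb E_\ell I_\lambda\ge L-1$.*

*Proof.* By continuity, we may assume that $\lambda$ is a model whose best arm is not $a$. The second claim follows from (2) and $\mathrm{kl}(1-\delta,\delta)\ge\log(1/(2.4\delta))$.

For the first, the log-likelihood ratio of $\ell$ against $\lambda$ is $Z_t=I_t+M_t$. Here $I_t=\frac12\|\ell-\lambda\|_{N(t)}^2$ is predictable, and $M_t$ is a martingale with predictable quadratic variation $2I_t$. Let $M'$ be the sum of its increments over the times $t\le\tau$ with $I_t\le L$. Then $\mathbb E_\ell M'^2\le2L$, and $M'=M_\tau$ when $I_\lambda\le L$. Since $x_+\le e^{x-1}$,

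$$(L-I_\lambda)_+\le e^{L-Z_\tau-1}\mathbf 1\{\hat\imath=a\}+|M'|+L\mathbf 1\{\hat\imath\ne a\}.$$

The first term has expectation $e^{L-1}\mathbb P_\lambda(\hat\imath=a)\le1/e$. The total expectation is at most $1/e+\sqrt{2L}+L\delta\le2\sqrt L$. ∎

### 3.2 The hard models

We use Table 1 with $m=K-2$ witnesses, $\epsilon=\sqrt{8/H}\le1/32$ and $1\le D\le d-1$. Any remaining losses equal $1/2$ for all arms. Then

$$r_a=1/4,\qquad r_b=1/4+\epsilon\max\theta,\qquad r_j=1/2.$$

The best arm is $a$ if $\max\theta>0$, and $b$ if $\max\theta<0$.

If $0<\max\theta\le z\le1$, raise $\ell_a^{(0)}$ and lower $\ell_b^{(0)}$ by $\epsilon z/2$ each. This gives $\lambda\in\mathrm{Alt}(a)$ with

$$\tfrac12\|\ell_k-\lambda_k\|^2\le z^2/H\qquad\text{for every arm }k.\tag{3}$$

Call the model *$(J,s,\eta)$-planted* if exactly $s\ge1$ levels equal $1$, all of them belong to witness $J$, and every other level is at most $1-\eta<1$. Put

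$$\kappa_s=1+\sqrt{1+1/s}+1/\sqrt s,\qquad H_s=2\kappa_s^2/\epsilon^2\in[H,3H].$$

Let $W$ be the total number of witness pulls, and $V$ the number of pulls of witnesses other than $J$.

**Lemma 4.** *In a $(J,s,\eta)$-planted model:*

*(a) $H\le T^\star\le H_s+2^{13}K$.*

*(b) If $s\ge4/\eta^2$, some $\lambda\in\mathrm{Alt}(a)$ has $I_\lambda=(\tau-V)/H_s$.*

*(c) If $D=1$ and $\eta\le1$, some $\lambda\in\mathrm{Alt}(a)$ has $I_\lambda\le(\tau-\eta V)/H_1$.*

*Proof.* Let $S$ be the set of dimensions in which $J$ has level $1$.

(a) The lower bound is (3) with $z=1$. For the upper bound, define $N$ by giving mass $2^{13}$ to every arm, and additional masses $(H_s/\kappa_s)\,(1,\sqrt{1+1/s},1/\sqrt s)$ to $(a,b,J)$. It suffices to show that $\|\ell-\lambda\|_N^2\ge2$ for all $\lambda\in\mathrm{Alt}(a)$.

This is clear if $\|\ell-\lambda\|_\infty\ge1/64$. Otherwise $r_a(\lambda)=\lambda_a^{(0)}-\lambda_b^{(0)}<r_j(\lambda)$ for every witness $j$. Hence $r_b(\lambda)\le r_a(\lambda)$, and

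$$\frac1s\sum_{i\in S}\big(\lambda_b^{(i)}-\lambda_J^{(i)}\big)-\lambda_a^{(0)}+\lambda_b^{(0)}\le0.$$

This linear form equals $\epsilon$ at $\ell$. Its coefficient vectors on $a,b,J$ have norms $1,\sqrt{1+1/s},1/\sqrt s$. Cauchy–Schwarz gives $\epsilon^2\le\|\ell-\lambda\|_N^2\,\kappa_s^2/H_s$, as required.

(b) Let $x=\epsilon/\kappa_s$. Raise $\ell_a^{(0)}$ by $x$ and lower $\ell_b^{(0)}$ by $x/\sqrt{1+1/s}$. For each $i\in S$, lower $\ell_b^{(i)}$ by $x/(s\sqrt{1+1/s})$ and raise $\ell_J^{(i)}$ by $x/\sqrt s$. Each of the three arms moves by Euclidean distance $x$, and $x^2/2=1/H_s$.

The four displacements sum to $\epsilon$. So the constraint $\lambda_b^{(i)}-\lambda_j^{(i)}\le\lambda_a^{(0)}-\lambda_b^{(0)}$ holds for $j=J$ and $i\in S$. For all other pairs $(j,i)$ the first two displacements suffice, because the last two sum to at most $\epsilon/\sqrt s\le\epsilon\eta$. Thus $r_b(\lambda)\le r_a(\lambda)$.

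(c) Make the same changes, and raise loss $1$ of every other witness by $(1-\eta)x$. The constraints hold because $(1-\eta)(\epsilon-x)\le\epsilon-x$. Finally, $(1-\eta)^2\le1-\eta$. ∎

We may assume that $\mathbb E_\ell\tau<\infty$ on all planted models, since otherwise Theorem 2 holds trivially.

### 3.3 Hiding a witness

Let $Q_0,Q_1$ be laws on $[-1,1]^D$, and let $Z$ be an independent standard Gaussian vector. We say that the pair *hides for time $h$* if the laws of $\sqrt h\,\theta+Z$ under $\theta\sim Q_0$ and $\theta\sim Q_1$ are within $1/100$ in total variation. We will always have $h\ge10^{-5}$.

Draw $J$ uniformly among the witnesses. Under $\mathbb P_0$, all witnesses draw their level vectors independently from $Q_0$. Under $\mathbb P_1$, witness $J$ uses $Q_1$ instead. Set $n=\lfloor h/\epsilon^2\rfloor$ and $w=\lfloor mn/100\rfloor$, so that $w\ge cKhH$. The *cut run* is the run up to $\tau$ or up to the $w$-th witness pull, whichever comes first.

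**Lemma 5.** *If the pair hides for time $h$, the joint laws of $J$ and the cut run under $\mathbb P_0$ and $\mathbb P_1$ are within $1/50$ in total variation. If also $\mathbb P_0(W\ge w)\ge1/2$, then $\mathbb E_1V\ge cKhH$.*

*Proof.* The sample mean is sufficient and $n\epsilon^2\le h$. So the first $n$ observations of $J$ can be coupled to agree with probability at least $0.99$. Use the same $J$, the same internal randomness and the same observations of the other arms in both runs. When the coupling succeeds, the runs agree until $J$ is pulled for the $(n+1)$-th time.

At most $m/100$ witnesses are pulled more than $n$ times in a cut run. Under $\mathbb P_0$, the index $J$ is independent of the run, so it is one of them with probability at most $1/100$. This proves the first claim.

At most one witness receives more than half of the first $w$ witness pulls, and $m\ge2$. So with $\mathbb P_0$-probability at least $1/4$, there are $w$ such pulls and at least half of them miss $J$. By the first claim, $\mathbb P_1(V\ge w/2)\ge1/5$. ∎

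The next lemma is the trade-off described in the introduction.

**Lemma 6.** *Let $0<\eta\le1/2$. Suppose that $Q_0$ is supported on $[1/2,1-\eta]^D$, that the model under $\mathbb P_1$ is always $(J,s,\eta)$-planted with a possibly random $s\ge4/\eta^2$, and that the pair hides for time $h$. Then*

$$\mathbb E_1[\tau/H_s]\ge L+c\min\{Kh,\eta L\}-5\sqrt L.$$

*Proof.* If $\mathbb P_0(W\ge w)\ge1/2$, Lemmas 3, 4(b) and 5 give

$$\mathbb E_1[\tau/H_s]\ge L-1+\mathbb E_1V/(3H)\ge L-1+cKh.$$

Otherwise, apply Lemma 3 to each model drawn under $\mathbb P_0$, using (3) with $z=1-\eta$. By Markov's inequality, with probability at least $3/4$,

$$\tau\ge t_0:=H(L-8\sqrt L)/(1-\eta)^2.$$

The event $\{W<w,\ \tau\ge t_0\}$ therefore has $\mathbb P_0$-probability at least $1/4$. It is determined by the cut run, so its $\mathbb P_1$-probability is at least $1/5$.

Since $\kappa_s\le2+\eta$, we have $H_s(1-\eta)^2\le H(1-\eta/2)^2\le H/(1+\eta)$. On this event, it follows that

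$$\tau/H_s\ge(1+\eta)(L-8\sqrt L)\ge L+\eta L-12\sqrt L.$$

Lemmas 3 and 4(b) also give $\mathbb E_1(L-\tau/H_s)_+\le2\sqrt L$. Subtracting the negative part from the positive part,

$$\mathbb E_1[\tau/H_s]-L\ge(\eta L-12\sqrt L)/5-2\sqrt L.\qquad∎$$

### 3.4 Proof of Theorem 2

Let $\Delta$ be the supremum of $\mathbb E_\ell\tau/H_s-(L-1)$ over planted models. We bound it with four choices of $(Q_0,Q_1)$.

**Step 1: $\Delta\ge cK\log d$.** Take $D=d-1$. Under $Q_0$ all levels are $-1$. Under $Q_1$, one uniformly chosen level is changed to $1$. The $\chi^2$-divergence between the noisy versions is $(e^{4h}-1)/D$. So the pair hides for time $h=\frac14\log(1+D/2500)\ge c\log d$.

The best arm is $b$ under $\mathbb P_0$ and $a$ under $\mathbb P_1$. Hence

$$\mathbb P_0(W<w)\le\delta+\mathbb P_0(W<w,\hat\imath=b)\le2\delta+1/50<1/2.$$

Lemmas 3, 4(b) and 5, with $s=1$ and $\eta=2$, give $\Delta\ge cKh$.

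**Step 2: $\Delta\ge c\sqrt{KL}$.** By Step 1, we may assume $L\ge4K$. Take $D=1$ and $\eta=\sqrt{K/L}$. Let $Q_0$ and $Q_1$ be point masses at $1-\eta$ and $1$. The pair hides for time $h=1/(2500\eta^2)$.

Compare $\mathbb P_0$ with the model whose levels are all $-1$. In that model, $E=\{W<w,\hat\imath=a\}$ has probability at most $\delta$. Applying (2) to the cut run gives

$$\mathbb P_0(E)\,L-\log2\le2\epsilon^2w\le L/100.$$

Thus $\mathbb P_0(W<w)\le\delta+1/100+(\log2)/L<1/2$. Lemmas 3, 4(c) and 5 give $\Delta\ge c\eta Kh\ge c\sqrt{KL}$.

In particular $\sqrt L\le C\Delta$. From now on, Lemma 6 therefore yields

$$\Delta\ge c\min\{Kh,\eta L\}.\tag{4}$$

**Step 3: moment matching.** Take $D=\min\{d-1,\lfloor(L/K)^{2/3}\rfloor\}$, so that $\min\{Kd,K^{1/3}L^{2/3}\}\le K(D+1)$. By Step 1, we may assume that $D$ exceeds a large constant. Set

$$M=\lceil2\log_2D\rceil,\qquad A=\sqrt{2M^5/D}\le1/4,\qquad\eta=2A/M^2,\qquad h=\frac{M}{20A^2}=\frac D{40M^4}.$$

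For $G$ uniform on $\{0,\dots,M-1\}$, let

$$U_0=\cos\frac{(2G+1)\pi}M,\qquad U_1=\cos\frac{2G\pi}M.$$

Averaging over $M$ equally spaced angles integrates every trigonometric polynomial of degree less than $M$ exactly. So $U_0$ and $U_1$ have the same moments of order less than $M$. Also $\mathbb P(U_1=1)=1/M$, and every other value of either variable is at most $\cos(\pi/M)\le1-2/M^2$.

For $v\in\{0,1\}$, let $Q_v$ have independent levels distributed as $1-A(1-U_v)$. Every level different from $1$ lies in $[1/2,1-\eta]$.

The density of $\sqrt hAU_v+\mathcal N(0,1)$ with respect to $\mathcal N(0,1)$ is $\sum_p(hA^2)^{p/2}\,\mathbb E[U_v^p]\,\mathrm{He}_p/p!$. The Hermite polynomials $\mathrm{He}_p$ are orthogonal with squared norms $p!$. By Cauchy–Schwarz, the total variation in one dimension is at most

$$\Big(\sum_{p\ge M}\frac{(M/20)^p}{p!}\Big)^{1/2}\le\Big(\sum_{p\ge M}7^{-p}\Big)^{1/2}\le2^{1-M}.$$

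Over all $D$ dimensions it is at most $2/D$.

Under $Q_1$, the number of levels equal to $1$ is at least $D/(2M)=4/\eta^2$, except with probability $e^{-D/(8M)}$. Condition $Q_1$ on this event. For large $D$ the pair still hides for time $h$, and Lemma 6 applies. Since $\eta L\ge L/\sqrt D\ge KD$, inequality (4) gives

$$\Delta\ge cKD/M^4\ge c\min\{Kd,K^{1/3}L^{2/3}\}/\log^4L.$$

**Step 4: large $d$.** Suppose that $d\ge C_0L^2$. By Step 1, we may assume $L\ge K\log d$. Take

$$D=d-1,\qquad \eta=\tfrac12(K\log d/L)^{1/3},\qquad h=\log D/(6\eta^2).$$

Under $Q_0$ all levels equal $1-\eta$. Under $Q_1$, each is independently raised to $1$ with probability $D^{-2/3}$. The noisy versions satisfy

$$1+\chi^2=\big(1+D^{-4/3}(e^{h\eta^2}-1)\big)^D\le\exp(D^{-1/6}).$$

The number of raised levels is at least $D^{1/3}/2\ge4/\eta^2$, except with probability $\exp(-D^{1/3}/8)$. Conditioning as before, (4) gives $\Delta\ge c(K\log d)^{1/3}L^{2/3}$.

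**Conclusion.** For either choice of $X$, some planted model has $\mathbb E_\ell\tau\ge H_s(L-1+cX)$, where $c$ does not depend on $C_0$. By Lemma 4(a), $H\le T^\star\le(1+z)H_s\le4H$ with $z=2^{13}/(C_0L)$. Hence

$$\mathbb E_\ell\tau/T^\star\ge L-1+cX-z(L+cX).$$

As $X\ge1$, this is at least $L-1+cX/2$ when $C_0$ is large. ∎

## 4 Matching algorithms

### 4.1 A structural lemma

For arms $b,l\ne a$ and a dimension $j$, define the *piece*

$$\mathcal C=\big\{\lambda\in\mathcal B:\ r_b(\lambda)\le\lambda_a^{(j)}-\lambda_l^{(j)}\big\}.$$

It is a polytope given by $O(Kd)$ inequalities. The set $\mathrm{Alt}(a)$ is the union of these at most $K^2d$ pieces: choose $(j,l)$ attaining $r_a(\lambda)$, with $l=b$ if $r_a(\lambda)=0$.

Consequently, $\mathrm{dist}^2_\omega(\mu,\mathrm{Alt}(a))$ is computed by at most $K^2d$ convex quadratic programs. It is also concave in $\omega$. Our analysis assumes that the resulting convex problems are solved exactly.

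**Lemma 7.** *Let $\mu,\mu'\in\mathcal B$ and $\omega\in\Sigma_K$.*

*(a) $|\rho(\mu)-\rho(\mu')|\le4\|\mu-\mu'\|_\infty$.*

*(b) Let $\lambda$ be a closest point to $\mu$ in a piece for $\|\cdot\|_\omega$, and let $u=\mu-\lambda$. Then $|\langle u,x\rangle_\omega|\le4\|u\|_\omega\|x\|_\infty$ for every matrix $x$.*

*Proof.* We first prove a repair property. If $\lambda\in\mathcal C$, $\lambda'\in\mathcal B$ and $\|\lambda'-\lambda\|_\infty\le z$, then some $\lambda''\in\mathcal C$ has $\|\lambda''-\lambda'\|_\omega\le4z$.

The number $r=r_b(\lambda')\le1$ exceeds $\lambda_a'^{(j)}-\lambda_l'^{(j)}$ by at most $4z$. If there is an excess, raise entry $(a,j)$ until this difference equals $r$. Should that entry reach $1$ first, continue by lowering entry $(l,j)$. The matrix stays in $\mathcal B$, and the total movement is at most $4z$. Among the differences defining $r_b$, only $\lambda_b^{(j)}-\lambda_l^{(j)}$ can increase. It does so only when entry $(a,j)$ equals $1$, and then it remains at most $r$. This proves the repair property.

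(a) Given $\lambda\in\mathcal C$, let $\lambda'$ be $\lambda+\mu'-\mu$ clipped to $\mathcal B$. Then $\|\lambda'-\lambda\|_\infty\le\|\mu-\mu'\|_\infty$ and $\|\mu'-\lambda'\|_\omega\le\|\mu-\lambda\|_\omega$. Repairing $\lambda'$ shows that $\mathrm{dist}_\omega(\cdot,\mathcal C)$ is $4$-Lipschitz. Minima and maxima preserve this.

(b) For small $z>0$, the matrix $\lambda'=\lambda+z\,\mathrm{sign}(u)$ lies in $\mathcal B$. Repair it to $\lambda''$. By (1),

$$z\sum_k\omega_k\|u_k\|_1=\langle u,\lambda'-\lambda\rangle_\omega\le\langle u,\lambda'-\lambda''\rangle_\omega\le4z\|u\|_\omega.$$

The claim follows from Hölder's inequality. ∎

Comparing with the constant matrix $1/2$ gives $\rho\le2$. Hence $T^\star\ge1/2$ on every model.

### 4.2 Estimate and verify

Set

$$\Lambda=\log(KdL),\qquad\gamma=\frac1{4L},\qquad\eta=\tfrac18\min\{1,(K\Lambda/L)^{1/3}\},$$

$$e_p=\sqrt{2^{1-p}\log\big(2Kd\,p(p+1)/\gamma\big)},\qquad L_t=\Big(\sqrt{L+t}+\sqrt{\log(K^2d/\gamma)}\Big)^2.$$

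**Algorithm 1 (Estimate and Verify, EV).** Make attempts $t=1,2,\dots$, using fresh samples at every step.

1. *Estimate.* For $p=1,2,\dots$, pull each arm $2^p$ times, and let $\mu$ be the matrix of sample means clipped to $\mathcal B$. Exit as soon as $\eta\rho(\mu)\ge e_p$.
2. *Sample.* Let $(a,\omega)$ attain $\rho(\mu)$, and set $n=2L_t/((1-4\eta)\rho(\mu))^2$. Pull each arm $k$ exactly $\lceil n\omega_k\rceil$ times, obtaining sample means $\bar y_k$.
3. *Verify.* For each piece $\mathcal C$ of $\mathrm{Alt}(a)$, take a closest point $\lambda$ to $\mu$ for $\|\cdot\|_\omega$, and put $u=\mu-\lambda$. Compute $Z_{\mathcal C}=\langle u,\bar y-\lambda\rangle_\omega/\|u\|_\omega$. If every $Z_{\mathcal C}$ is at least $\sqrt{2(L+t)/n}$, return $a$.

### 4.3 Analysis of EV

**Theorem 8.** *EV is $\delta$-correct. With $\Lambda'=\Lambda+\log\log(T^\star+3)$, it satisfies on every model*

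$$\mathrm{Rem}\le C\,\frac{\Lambda'}{\Lambda}\Big(K\Lambda+(K\Lambda)^{1/3}L^{2/3}\Big).$$

*Proof.* **Correctness.** Given the estimation stage, each $Z_{\mathcal C}$ is Gaussian with variance at most $1/n$. If $a$ is wrong, then $\ell$ lies in some piece of $\mathrm{Alt}(a)$. By (1), the corresponding statistic has nonpositive mean. So attempt $t$ errs with probability at most $e^{-L-t}$, and these probabilities sum to less than $\delta$.

**Cost of estimation.** Write $B=K\Lambda+(K\Lambda)^{1/3}L^{2/3}$. Then $\eta L\le B$, $K\Lambda/\eta^2\le64B$ and $L_t\le L+CtB$.

Within one attempt, imagine that the samples of all steps $p$ are drawn in advance. Call step $p$ *accurate* if $\|\mu-\ell\|_\infty\le e_p$. Steps are independent, and step $p$ is inaccurate with probability at most $\gamma/(p(p+1))$. The event $\mathcal G$ that all steps are accurate has probability at least $1-\gamma$.

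Let $p_0$ be the first index from which $e_p\le\eta\rho(\ell)/2$ always holds. This condition reads $2^p\ge4T^\star\eta^{-2}\log(2Kd\,p(p+1)/\gamma)$, so $2^{p_0}\le CT^\star\Lambda'/\eta^2$. By Lemma 7(a), any accurate step $p\ge p_0$ exits. The exit index $P$ thus satisfies $\mathbb P(P\ge p_0+i)\le\gamma^i$, which gives

$$\mathbb E\,2^P\le2^{p_0+1},\qquad\mathbb E\big[2^P\mathbf 1_{\mathcal G^c}\big]\le5\gamma\,2^{p_0}.$$

The expected cost of estimation is at most $CT^\star K\Lambda'/\eta^2\le CT^\star B\Lambda'/\Lambda$.

**Cost of verification.** On $\mathcal G$, Lemma 7(a) gives $\rho(\ell)\le(1+4\eta)\rho(\mu)$. Therefore

$$n\le(1+C\eta)T^\star L_t\le T^\star(L+CtB).$$

The exit condition always implies $n\le8L_t\eta^22^P/\Lambda$. Hence $\mathbb E[n\mathbf 1_{\mathcal G^c}]\le C\gamma L_tT^\star\Lambda'/\Lambda$, where $\gamma L_t\le CtB$. Rounding costs at most $K$ pulls. In total, attempt $t$ has expected cost at most $T^\star(L+CtB\Lambda'/\Lambda)$.

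**Number of attempts.** On $\mathcal G$, Lemma 7(b) shows that each $Z_{\mathcal C}$ has mean at least

$$\|u\|_\omega-4e_P\ge(1-4\eta)\rho(\mu)=\sqrt{2L_t/n}.$$

Each test then fails with probability at most $\gamma/(K^2d)$. So attempt $t$ is reached with probability at most $(2\gamma)^{t-1}$. Summing the costs and using $2\gamma L/(1-2\gamma)\le1$ finishes the proof. ∎

### 4.4 The optimal remainder

When $d$ is small, a separate estimation stage is wasteful. Appendix A removes it and proves the following bound.

**Theorem 9.** *There is a $\delta$-correct algorithm that satisfies, on every model,*

$$\mathrm{Rem}\le C\big(Kd+\sqrt{KL}\big)\log^2(KdLT^\star).$$

**Corollary 10.** *Let $K\ge4$, $H\ge4C_0KL$ and $\Psi=K+\sqrt{KL}+\min\{Kd,K^{1/3}L^{2/3}\}$. Then*

$$\frac{c\,\Psi}{\log^4L}\le1+\mathcal R(K,d,\delta,H)\le C\,\Psi\log^2(KdLH).$$

*If also $d\ge\max\{C_0L^2,K,\log H\}$, then, up to universal constants,*

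$$1+\mathcal R(K,d,\delta,H)\asymp K\log d+(K\log d)^{1/3}L^{2/3}.$$

*Proof.* The lower bounds are Theorem 2 applied with $H/4$. For the first upper bound, use Theorem 9 if $Kd\le K^{1/3}L^{2/3}$, and Theorem 8 otherwise. For the second, use Theorem 8, where now $\Lambda\asymp\Lambda'\asymp\log d$. ∎

## 5 Discussion

We have determined, up to logarithms, how far the asymptotic optimality of Shang et al. (2020) can be turned into a guarantee at a given risk. No algorithm is within a constant factor of $T^\star L$ on all models unless $L\gtrsim K\log d$. Beyond that point, the familiar square-root correction describes the worst case only once $L$ reaches about $Kd^2$. In the intermediate range $K\le L\le Kd^{3/2}$, the exponent is $2/3$, as in their regret bound. The cause is similar: the learner has to study arms that a well-informed learner would hardly pull.

Our hard models depend on $\delta$, so the remainder on a fixed model may be smaller. We also leave open the exact logarithmic factors for small $d$, the lower bound for $K\le3$, and non-Gaussian losses.

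## A An algorithm for few losses and its analysis

### A.1 Optimistic tracking

We modify Optimistic Track-and-Stop (Degenne et al., 2019), replacing its confidence region by a scalar bonus that is only logarithmic in $d$. This suffices because optimism is needed only along fixed directions determined by the true model. Azar et al. (2017) use the same idea in reinforcement learning.

In this appendix, set

$$\eta=\min\{1/2,\sqrt{K/L}\},\qquad\gamma=L^{-2},\qquad f_s=\log\big(K^3d\,s(s+1)/\gamma\big),$$

$$\beta(n)=(1+1/L)\Big(L+2K\log(n+1)+\tfrac{Kd}2\log(L+1)\Big).$$

**Algorithm 2 (Optimistic Tracking, OT).** Pull each arm once and give it a clock $W_k=1$. Then repeat the following, where $N$ is the vector of counts, $n=\sum_kN_k$, and $\hat\ell$ is the matrix of unclipped sample means.

1. If $\frac12\mathrm{dist}_N^2(\hat\ell,\mathrm{Alt}(a))>\beta(n)$ for some $a$, return $a$.
2. Choose $a\in[K]$ and $\omega\in\Sigma_K$ maximising
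$$U(a,\omega)=\tfrac12\mathrm{dist}^2_\omega(\hat\ell,\mathrm{Alt}(a))+\sum_k\omega_k\frac{f_{N_k}}{\eta N_k}.$$
3. Run the clocks at speeds $\omega_k$ until some $W_k$ equals $N_k+1$, which may take no time. Pull that arm.

At all times $N_k\le W_k\le N_k+1$.

### A.2 Analysis of OT

*Proof of Theorem 9.* Draw the observations of every arm in advance, and let $\ell_k+\xi_{k,s}$ be the mean of the first $s$ observations of arm $k$. For union bounds over count vectors, we use

$$\sum_{N\in\{1,2,\dots\}^K}\Big(1+\sum_kN_k\Big)^{-2K}\le\Big(\sum_{s\ge1}(s+1)^{-2}\Big)^K\le1.$$

**Correctness.** For fixed $N$, the variable $\|\hat\ell-\ell\|_N^2$ is $\chi^2_{Kd}$. Chernoff's bound with parameter $L/(L+1)$ gives

$$\mathbb P\big(\tfrac12\|\hat\ell-\ell\|_N^2>\beta(n)\big)\le\delta(n+1)^{-2K}.$$

A wrong answer $a$ has $\ell\in\mathrm{Alt}(a)$. So OT errs with probability at most $\delta$.

**A good event.** Let $(a^\star,\omega^\star)$ attain $\rho(\ell)$. For each piece $\mathcal C$ of $\mathrm{Alt}(a^\star)$, fix a closest point $\ell-u^{\mathcal C}$ to $\ell$ for $\|\cdot\|_{\omega^\star}$. For each $N$, fix a closest point $\lambda^N$ to $\ell$ in $\mathrm{Alt}(a^\star)$ for $\|\cdot\|_N$. All these choices are deterministic. Put

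$$I(N)=\tfrac12\|\ell-\lambda^N\|_N^2,\qquad g(n)=2K\log(n+1)+\log(K^2d/\gamma).$$

Each of the following statements holds with probability at least $1-\gamma$, simultaneously over all its indices.

- (E1) $\langle u_k^{\mathcal C},\xi_{k,s}\rangle\ge-\|u_k^{\mathcal C}\|\sqrt{2f_s/s}$.
- (E2) $s\|\xi_{k,s}\|^2\le2d+4f_s$.
- (E3) $\sum_k\sum_{s\le N_k}\langle\ell_k-\lambda_k^N,\xi_{k,s}\rangle\le\sqrt{8I(N)g(n)}$.
- (E4) $\mathrm{dist}_N(\hat\ell,\mathrm{Alt}(a^\star))\ge\sqrt{2I(N)}-\sqrt{2g(n)}$.

Statement (E1) follows from the Gaussian tail bound, and (E2) from $\mathbb P(\chi_d^2>x)\le2^{d/2}e^{-x/4}$. The sum in (E3) is a centred Gaussian with variance at most $4I(N)$, because $\sum_{s,s'\le q}1/\max\{s,s'\}\le2q$.

For (E4), let $\ell-u$ be the closest point to $\ell$ in a piece for $\|\cdot\|_N$. By (1), the distance from $\hat\ell$ to that piece is at least $\|u\|_N+\langle u,\hat\ell-\ell\rangle_N/\|u\|_N$. The first term is at least $\sqrt{2I(N)}$, and the second is standard Gaussian.

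We now work on the intersection $\mathcal E$ of the four events.

**Optimism.** Let $\mathcal C$ be a piece of $\mathrm{Alt}(a^\star)$, let $\lambda\in\mathcal C$, and write $u=u^{\mathcal C}$. By (1) and (E1),

$$\begin{aligned}\tfrac12\|\hat\ell-\lambda\|_{\omega^\star}^2&\ge\langle u,\hat\ell-\lambda\rangle_{\omega^\star}-\tfrac12\|u\|_{\omega^\star}^2\\&\ge\tfrac12\|u\|_{\omega^\star}^2+\langle u,\hat\ell-\ell\rangle_{\omega^\star}\\&\ge\frac{1-\eta}2\|u\|_{\omega^\star}^2-\sum_k\omega_k^\star\frac{f_{N_k}}{\eta N_k}.\end{aligned}$$

Hence $U(a^\star,\omega^\star)\ge(1-\eta)/T^\star$ at every step.

**Accumulated evidence.** Take any $\lambda\in\mathrm{Alt}(a^\star)$. Whichever answer $a$ is chosen, either $\lambda$ or $\ell$ belongs to $\mathrm{Alt}(a)$. The chosen weights therefore satisfy

$$\frac{1-\eta}{T^\star}\le\sum_k\omega_k\Big(\tfrac12\|\hat\ell_k-\lambda_k\|^2+\tfrac12\|\hat\ell_k-\ell_k\|^2+\frac{f_{N_k}}{\eta N_k}\Big).$$

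Integrate over clock time up to the $n$-th pull, and let $N$ be the counts at that moment. At least $n-K$ units of time have elapsed. Clock $k$ advances by at most $1$ while arm $k$ has a given number of samples. Taking $\lambda=\lambda^N$ and expanding the square, (E2) and (E3) give

$$\begin{aligned}\frac{(1-\eta)(n-K)}{T^\star}&\le I(N)+\sqrt{8I(N)g(n)}+\sum_k\sum_{s\le N_k}\Big(\|\xi_{k,s}\|^2+\frac{f_s}{\eta s}\Big)\\&\le\big(\sqrt{I(N)}+\sqrt{2g(n)}\big)^2+CK(d+1/\eta)\log^2(KdLn).\end{aligned}$$

If OT does not stop after $n$ pulls, (E4) gives $\sqrt{I(N)}\le\sqrt{\beta(n)}+\sqrt{g(n)}$. The square above is then at most $(1+\eta)\beta(n)+18g(n)/\eta$. Substituting $\eta$, $\beta$ and $g$, and using $T^\star\ge1/2$, we obtain

$$n\le T^\star\Big(L+C\big(Kd+\sqrt{KL}\big)\log^2(KdLn)\Big).$$

This inequality forces $\log(KdLn)\le C\log(KdLT^\star)$. On $\mathcal E$, OT therefore stops within

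$$n_0=T^\star\Big(L+C\big(Kd+\sqrt{KL}\big)\log^2(KdLT^\star)\Big)$$

pulls.

**Expected sample size.** Run OT and EV on separate samples, each with risk $\delta/2$. This changes only the constant in $n_0$. Give EV one pull after every $\lceil L\rceil$ pulls of OT, and return the first answer produced. The combined algorithm is $\delta$-correct.

On $\mathcal E$, it uses at most $(1+1/L)n_0$ pulls. Otherwise it uses at most $(L+2)\tau_{\mathrm{EV}}$ pulls, where $\tau_{\mathrm{EV}}$ is independent of $\mathcal E$. Theorem 8 gives $\mathbb E\tau_{\mathrm{EV}}\le CT^\star(L+K)\Lambda'$, and $\mathbb P(\mathcal E^c)\le4/L^2$. The complement of $\mathcal E$ thus contributes at most $CT^\star K\Lambda'$ to the expectation, which is absorbed in the stated bound. ∎
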